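# The Price of an Estimated Propensity Score in Adaptive Experiments: A Sharp √T Threshold on the Number of Strata for Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With i.i.d. samples, the *inverse probability weighting* (IPW) estimator of the average treatment effect can be made efficient by replacing the true assignment probability with a nonparametric estimate. Kato (2020) mentions this improvement for an adaptive experiment but leaves it aside, because it destroys the martingale structure. This paper studies how far the improvement can go when the probability is estimated within strata.

We first give a one-dimensional example in which it fails under Kato's own nearest neighbor allocation. The estimator is asymptotically normal, but its limit has an explicit nonzero mean.

We then consider all policies whose assignment probabilities are bounded away from 0 and 1. There are $T$ subjects and $K\le T^{1-\gamma}$ strata of nearly equal, unknown probabilities. Outcomes are binary, with log-odds that vary freely over a fixed rectangle. In this model, the estimator can attain the optimal efficiency bound uniformly if and only if $K=o(\sqrt T)$. A doubly robust estimator with the true probabilities attains it over the whole range of $K$.

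When $K/\sqrt T$ has a finite limit, we determine the limiting minimax regret exactly and approach it with two-stage policies. When $K/\sqrt T$ diverges, every policy that learns the Neyman allocation makes the estimator lose the $\sqrt T$ rate in the worst case.

# Chapter 1: Introduction

There are two standard ways to sharpen the IPW estimator in a randomized experiment. The researcher can learn a good assignment probability while the experiment runs. The researcher can also weight by an *estimated* assignment probability, or propensity score, although the true one is known. This paper asks whether the two gains can be combined.

## 1.1 History of the Problem

**Estimated Propensity Scores:** Hahn (1998) derived the efficiency bound for the average treatment effect. Hirano et al. (2003) showed that IPW with an estimated propensity score attains it for i.i.d. samples. Hahn et al. (2011) combined this estimator with a two-stage design for a fixed number of strata.

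**Adaptive Experimental Design:** Kato (2020) learns the allocation sequentially by nearest neighbor regression. The last paragraph of Section 3.3 of that thesis notes the benefit of estimating the propensity score, but retains the true score to obtain a martingale. Kato, Yasui and McAlinn (2020) record that the behavior of the estimator of Hirano et al. under dependent samples is unknown.

Later work gives efficiency bounds for general designs and attains them by regression adjustment or balancing (Armstrong, 2022; Li and Simchi-Levi, 2026). Shen et al. (2026) give sufficient conditions, including a negligible second-order remainder, under which i.i.d. estimators remain efficient. We know of no earlier result showing that such a remainder is unavoidable for every efficient allocation policy, or determining its optimal cost.

**Bias of Adaptively Collected Means:** For a single stratum, the first-order bias of a sample mean under adaptive allocation is classical (Coad and Woodroofe, 1998; Bowden and Trippa, 2017). Our function $b_p$ below is this classical bias coefficient. Averaging over a smooth prior and integrating by parts is the method of very weak expansions of Woodroofe (1989). Small biases are known to accumulate across many groups (Neyman and Scott, 1948; Nickell, 1981). Our algorithm borrows the compound decision viewpoint of Robbins (1951).

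A bias formula alone does not answer our question. A policy may depart from the Neyman allocation, and it may use some strata to cancel the bias of others. A lower bound must account for all such strategies.

## 1.2 Our Contributions

- In a one-dimensional example, we derive the limit law of the estimator when the allocation uses $N^\kappa$ neighbors among $N$ observations, $2/5<\kappa<1$. Kato's choice $\kappa=1/2$ is exactly the point at which a bias appears (Theorem 3.1.1).
- In the stratified binary model of Section 2.2, we prove a lower bound $\Phi(c)$ on the regret of every policy, where $c=\lim K/\sqrt T$. It is positive whenever $c>0$ (Theorem 4.2.1).
- For $c<\infty$, we show that $\Phi(c)$ is the exact limiting minimax regret (Theorem 5.1.1).
- In the same model, if $c^2>1/8$, every policy that learns the Neyman allocation is worse than a fair coin, on average near any homogeneous population with a nonzero effect. The constant $1/8$ is sharp (Corollary 4.1.1).

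## 1.3 Organization of this Paper

Chapter 2 states the problem, and Chapter 3 gives the example. Chapter 4 proves the lower bounds, and Chapter 5 gives the matching algorithm. Each of these chapters ends with its proofs.

# Chapter 2: Problem Formulation

The triples $(X_t,Y_t(1),Y_t(0))$, $t\le T$, are i.i.d. A policy $\Pi$ assigns $D_t=1$ with probability
$$\pi_t=\pi_t(X_t,\mathcal F_{t-1})\in[\varepsilon,1-\varepsilon],$$
using a fresh coin, and then observes $Y_t=Y_t(D_t)$. The history $\mathcal F_{t-1}$ contains the earlier observations and an independent random seed. A policy may depend on $T$ and on the model, but not on the unknown distribution.

## 2.1 Parameter of Interest and Estimator

We estimate $\theta=\mathbb E[Y_t(1)-Y_t(0)]$. Partition the covariate space into $K$ strata and put $n=T/K$. Stratum $j$ contains $M_j$ subjects. Of these, $N_{jd}$ receive treatment $d$, and their mean outcome is $\bar Y_{jd}$, set to zero if $N_{jd}=0$. Substituting the estimated propensity score $N_{j1}/M_j$ into the IPW estimator gives
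$$\hat\theta_T=\sum_{j=1}^K\frac{M_j}{T}\,(\bar Y_{j1}-\bar Y_{j0}).\tag{2.1}$$

## 2.2 Stratified Model and Regret

Chapters 4 and 5 use the following model. For $\eta=(\eta_1,\eta_0)\in\mathbb R^2$, put
$$\mu_d=\frac{e^{\eta_d}}{1+e^{\eta_d}},\qquad \sigma_d^2=\mu_d(1-\mu_d),\qquad \tau=\mu_1-\mu_0,\qquad p^*=\frac{\sigma_1}{\sigma_1+\sigma_0}.$$
Thus $p^*$ is the Neyman allocation. Fix a compact rectangle $\Theta$ with nonempty interior, on which $\varepsilon<p^*<1-\varepsilon$. Assume that $K\le T^{1-\gamma}$ for a fixed $\gamma>0$.

**Definition 2.2.1.** The model $\mathcal M_T$ consists of the distributions with the following two properties.

- $X_t\in\{1,\dots,K\}$ has probabilities $w_j$ satisfying $|Kw_j-1|\le1/\log T$.
- Given $X_t=j$, the outcome $Y_t(d)\in\{0,1\}$ has log-odds $\eta_{jd}$, where $\eta_j=(\eta_{j1},\eta_{j0})\in\Theta$.

A subscript $j$ denotes evaluation at $\eta_j$. Hahn's bound, minimized over the allocation, is
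$$V^*(P)=\sum_jw_j(\sigma_{j1}+\sigma_{j0})^2+\mathrm{Var}_w(\tau),$$
where $\mathrm{Var}_w(\tau)=\sum_jw_j(\tau_j-\theta)^2$. Like Kato (2020), we measure regret by excess mean squared error. We multiply it by $T$:
$$\mathrm{Reg}_T(\Pi,P)=T\,\mathbb E(\hat\theta_T-\theta)^2-V^*(P),\qquad R_T^*=\inf_\Pi\sup_{P\in\mathcal M_T}\mathrm{Reg}_T(\Pi,P).$$
The variance lost by using probability $p$ in a stratum is
$$r(p,\eta)=\frac{\sigma_1^2}{p}+\frac{\sigma_0^2}{1-p}-(\sigma_1+\sigma_0)^2\ge0.$$

The following standard facts show that neither estimating the score nor learning the allocation is an obstacle by itself.

**Lemma 2.2.1.** The following hold uniformly over $\mathcal M_T$.

(i) If stratum $j$ is treated with a fixed probability $p_j\in[\varepsilon,1-\varepsilon]$, the regret is $K^{-1}\sum_jr(p_j,\eta_j)+o(1)$. In particular, it vanishes for the oracle Neyman allocation.

(ii) Under a two-stage policy, a doubly robust estimator with the true probabilities has mean squared error $(V^*+o(1))/T$.

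## 2.3 Proofs

### 2.3.1 A Decomposition

Let $\mathcal E$ be the event that, for all $j$ and $d$,
$$|M_j/n-1|\le 2/\log T,\qquad N_{jd}/M_j\ge\varepsilon-1/\log T.$$
Apply Bernstein's inequality to $M_j$. Conditionally on all covariates, apply Azuma's inequality to $\sum_{t:X_t=j}(D_t-\pi_t)$. Since $n\ge T^\gamma$, we obtain $\mathbb P(\mathcal E^c)=O(T^{-10})$, uniformly over policies and over $\mathcal M_T$.

Let $\hat p_j=N_{j1}/M_j$ on $\mathcal E$, and let $\hat p_j=1/2$ otherwise. Define
$$v_{j1}=\frac1{\hat p_j},\qquad v_{j0}=-\frac1{1-\hat p_j},\qquad S_{jd}=\sum_{t:X_t=j,\,D_t=d}(Y_t-\mu_{jd}).$$
With $\theta_M=\sum_jM_j\tau_j/T$, we have on $\mathcal E$
$$\hat\theta_T-\theta=Z+(\theta_M-\theta),\qquad Z=\frac1T\sum_{j,d}v_{jd}S_{jd}.\tag{2.2}$$
Both sides are bounded, so $\mathcal E^c$ contributes only $o(1)$ to the regret. On $\mathcal E$ we also have
$$\frac1T\sum_{j,d}v_{jd}^2N_{jd}\sigma_{jd}^2=\frac1K\sum_j\Big\{r(\hat p_j,\eta_j)+(\sigma_{j1}+\sigma_{j0})^2\Big\}+o(1).\tag{2.3}$$

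### 2.3.2 Proof of Lemma 2.2.1

*Proof.* (i) Given all covariates and treatments, $\sqrt TZ$ is centered and has variance equal to the left side of (2.3). Moreover, $\mathbb E|\hat p_j-p_j|\to0$ and $T\,\mathbb E(\theta_M-\theta)^2=\mathrm{Var}_w(\tau)$.

(ii) Assign the first $\lceil T/\log T\rceil$ subjects by a fair coin. Use them to estimate each $\mu_{jd}$ and $p_j^*$, and clip the latter estimate to $[\varepsilon,1-\varepsilon]$. Assign the other subjects with these probabilities and average their doubly robust scores. Given the pilot, the scores are bounded, i.i.d. and unbiased. Their variance is $V^*+o(1)$ in expectation, because the pilot estimates are uniformly consistent. □

# Chapter 3: The Estimator under Nearest Neighbor Allocation

## 3.1 Asymptotic Distribution

Algorithm 1 of Kato (2020) gives the first two subjects different treatments and then uses a fair coin for a fixed number of rounds. Afterwards it sets
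$$\pi_t=\frac{\sqrt{\hat\nu_{t,1}}}{\sqrt{\hat\nu_{t,1}}+\sqrt{\hat\nu_{t,0}}}.$$
Here $\hat\nu_{t,d}$ averages $Y_s^2$ over the $\lceil N^\kappa\rceil$ nearest neighbors of $X_t$ among the $N$ earlier subjects with treatment $d$. Kato takes $\kappa=1/2$.

Let $X_t$ be uniform on $[0,1]$ and let $Y_t(0)=1$. Let $Y_t(1)\in[1,\overline Y]$ be independent of $X_t$, with variance $\sigma^2>0$. The assumptions of Kato (2020) hold, and the clipping step of the algorithm is never active. Put
$$\nu=\mathbb E Y_t^2(1),\qquad p=\frac{\sqrt\nu}{1+\sqrt\nu},\qquad \chi=\mathrm{Cov}\big(Y_t(1),Y_t^2(1)\big)>0.$$

**Theorem 3.1.1.** In this example, let $2/5<\kappa<1$, and let the strata be $K=\lfloor T^{3/5}\rfloor$ equal intervals. Then
$$\sqrt T\,\big(\hat\theta_T-\theta+\beta T^{-\kappa}\big)\xrightarrow{d}\mathcal N(0,\sigma^2/p),\qquad \beta=\frac{(1-p)\chi}{2(2-\kappa)\,\nu\,p^{\kappa}}.$$
Under i.i.d. assignment with probability $p$, the same statement holds with $\beta=0$.

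The variance $\sigma^2/p$ is the efficiency bound for the allocation $p$. The estimator is therefore efficient for $\kappa>1/2$, and it is not $\sqrt T$-consistent for $\kappa<1/2$.

At $\kappa=1/2$, the limiting bias equals $(1-p)\chi/(3\nu\sigma)$ standard deviations. This ratio can be arbitrarily large: let $Y_t(1)=L$ with probability $L^{-2}$ and $Y_t(1)=1$ otherwise, and take $L$ large.

## 3.2 Proofs

Put $e_t=Y_t(1)-\mathbb EY_t(1)$, $\zeta_t=Y_t^2(1)-\nu$ and $F(x)=\sqrt x/(1+\sqrt x)$. The three sequences
$$D_t-\pi_t,\qquad D_te_t,\qquad D_t\zeta_t$$
are bounded martingale differences, even when all covariates are included in the initial $\sigma$-field.

The symbol $\tilde O$ hides constants and powers of $\log T$. With probability tending to one, the following hold for all $t\le T$ and all intervals $I\subset[0,1]$.

(a) The set $\{s<t:X_s\in I\}$ has $t|I|+\tilde O(\sqrt{t|I|}+1)$ elements.

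(b) The sum of each of the three sequences over this set is $\tilde O(\sqrt{t|I|}+1)$.

(c) For fixed $a\in(0,1)$, the sum of $s^{-a}$ over this set is $\tilde O(t^{1-a}|I|+1)$.

For (a), use Bernstein's inequality for endpoints on a grid of mesh $1/T$, and then monotonicity. For (b), condition on the covariates and apply Azuma's inequality to each of the $O(T^3)$ possible index sets. Property (c) follows from (a) by splitting time into dyadic blocks. All $\tilde O$ statements below refer to this event.

### 3.2.1 Linearization of the Policy

Let $\bar k_t=(pt)^\kappa$. Let $J_t$ be the intersection of $[0,1]$ with a ball about $X_t$, chosen to have length $\min\{1,\bar k_t/(pt)\}$. It depends only on $t$ and $X_t$.

**Lemma 3.2.1.** We have $\pi_t-p=\tilde O(t^{-\kappa/2})$ and
$$\pi_t-p=\frac{F'(\nu)}{\bar k_t}\sum_{s<t:\,X_s\in J_t}D_s\zeta_s+\tilde O(t^{-3\kappa/4}).$$

*Proof.* Both claims are trivial when $t$ is at most a power of $\log T$, so assume that $t$ is larger. Then $\pi_t=F(\hat\nu_{t,1})$.

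Let $N_t(I)$ count the treated subjects before time $t$ whose covariates lie in $I$. Since $\pi_s\ge1/2$ for $s\ge3$, properties (a) and (b) give $N_t(I)\ge t|I|/4-\tilde O(1)$. Hence the number of neighbors $k_t$ is of order $t^\kappa$.

Let $I_t$ be the smallest ball about $X_t$ containing these neighbors, intersected with $[0,1]$. The same inequality gives $t|I_t|=\tilde O(t^\kappa)$. By (b),
$$\hat\nu_{t,1}-\nu=k_t^{-1}\sum_{s<t:\,X_s\in I_t}D_s\zeta_s=\tilde O(t^{-\kappa/2}).$$
This proves the first claim.

The first claim and (a)–(c) now give
$$N_t(I)=pt|I|+\tilde O\big(t^{1-\kappa/2}|I|+\sqrt{t|I|}+1\big).$$
Taking $I=[0,1]$ yields $k_t=\bar k_t+\tilde O(t^{\kappa/2})$. Taking $I=I_t$ then yields $t\big||I_t|-|J_t|\big|=\tilde O(t^{\kappa/2})$.

The intervals $I_t$ and $J_t$ are nested, so they differ by at most two intervals. By (b), replacing $I_t$ with $J_t$ changes the sum by $\tilde O(t^{\kappa/4})$. Replacing $k_t$ with $\bar k_t$ and linearizing $F$ each cost $\tilde O(t^{-\kappa})$. □

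### 3.2.2 Proof of Theorem 3.1.1

*Proof.* Let $S_j$, $U_j$ and $B_j$ be the sums over stratum $j$ of $D_te_t$, $D_t-\pi_t$ and $\pi_t-p$, respectively. We have $n\asymp T^{2/5}=o(T^\kappa)$. By (a)–(c) and Lemma 3.2.1, these three sums and $M_j-n$ are all $\tilde O(\sqrt n)$.

Since $N_{j1}=pM_j+U_j+B_j$, every stratum contains both treatments, and
$$\frac{M_j}{N_{j1}}=\frac1p-\frac{U_j+B_j}{p^2n}+\tilde O(1/n).$$
Consequently,
$$\hat\theta_T-\theta=\frac1{pT}\sum_tD_te_t-\frac1{p^2nT}\sum_jS_j(U_j+B_j)+\tilde O(T^{-3/5}).\tag{3.1}$$
By Proposition A.2, $\sqrt T$ times the first term converges to $\mathcal N(0,\sigma^2/p)$. It remains to evaluate the second sum up to $o_P(n\sqrt T)=o_P(T^{9/10})$.

The product $D_te_t(D_t-\pi_t)$ has conditional mean zero. Proposition A.1 therefore gives $\sum_jS_jU_j=O_P(\sqrt{Tn})$, which is negligible. This already proves the i.i.d. statement, where $B_j=0$.

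For the adaptive policy, write $s\sim t$ if the two subjects share a stratum, and put
$$c_{ss'}=\sum_{t>s':\,t\sim s}\bar k_t^{-1}\,I[X_{s'}\in J_t].$$
Lemma 3.2.1 and (c) give
$$\sum_jS_jB_j=F'(\nu)\sum_{s,s'}c_{ss'}\,D_se_s\,D_{s'}\zeta_{s'}+\tilde O\big(T^{6/5-3\kappa/4}+T^{4/5}\big).$$
The remainder is negligible because $\kappa>2/5$.

The coefficients $c_{ss'}$ depend only on the covariates. By (c), each is $\tilde O(1)$. By (a), each row sum is $\tilde O(n)$. Thus $\sum c_{ss'}^2=\tilde O(Tn)$, and Proposition A.1 lets us replace the double sum with $\chi\sum_sc_{ss}\pi_s$. Replacing $\pi_s$ with $p$ costs $\tilde O(T^{1-\kappa/2})$, which is also negligible.

For large $T$, each $J_t$ contains the stratum of $X_t$, because $|J_t|\ge T^{\kappa-1}\ge2/K$. By (a),
$$\sum_sc_{ss}=\sum_t\frac{t/K+\tilde O(\sqrt n)}{(pt)^\kappa}=\frac{nT^{1-\kappa}}{(2-\kappa)p^\kappa}+\tilde O(T^{4/5}).$$
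Substitute this into (3.1) and use $F'(\nu)=p(1-p)/(2\nu)$. □

# Chapter 4: Lower Bounds for All Policies

We return to the model $\mathcal M_T$ and ask whether a better policy can remove the bias.

## 4.1 Policies that Learn an Allocation

A *rule* is a $C^\infty$ function $p:\mathbb R^2\to[\varepsilon,1-\varepsilon]$ that equals $1/2$ outside a compact set. We regard $p^*$ as a rule by modifying it away from $\Theta$. With $\partial_d=\partial/\partial\eta_d$, define
$$r_p(\eta)=r(p(\eta),\eta),\qquad b_p=\partial_1\frac1p-\partial_0\frac1{1-p}.$$
Since $\partial_d\log\sigma_d=1/2-\mu_d$, the Neyman allocation has
$$b^*:=b_{p^*}=\sigma_1\sigma_0(\sinh\eta_1-\sinh\eta_0).\tag{4.1}$$

Let $\mathcal G$ be the set of $C^\infty$ probability densities with compact support in the interior of $\Theta$. For $g\in\mathcal G$, put $\ell_d=\partial_d\log g$ on $\{g>0\}$. We write $\langle f,g\rangle$ for the integral of $f$ against a density or a measure $g$.

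Consider the prior under which the $\eta_j$ are i.i.d. from $g$ and, independently, $w\sim\mathrm{Dirichlet}(\sqrt n,\dots,\sqrt n)$. Let $\mathbb E_g$ denote expectation including this prior. Let $\overline{\mathrm{Reg}}_T(\Pi,g)$ be the average regret.

**Lemma 4.1.1.** Fix $g\in\mathcal G$ and put
$$A=\frac1K\sum_j\left(-\frac{\ell_1(\eta_j)}{\hat p_j}+\frac{\ell_0(\eta_j)}{1-\hat p_j}\right).$$
Uniformly over all policies,
$$\mathbb E_g[\hat\theta_T-\theta]=\frac KT\,\mathbb E_gA+O(T^{-10}),$$
$$\overline{\mathrm{Reg}}_T(\Pi,g)=\mathbb E_g\Big[\frac1K\sum_jr(\hat p_j,\eta_j)\Big]+(1+o(1))\frac{K^2}{T}\,\mathbb E_gA^2+o(1).\tag{4.2}$$
Moreover, $\sup_{P\in\mathcal M_T}\mathrm{Reg}_T(\Pi,P)\ge\overline{\mathrm{Reg}}_T(\Pi,g)-o(1)$.

The first term of (4.2) is small only if the realized allocation follows the parameter. The second term charges the policy for following it. No convergence or smoothness of the policy is assumed.

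We say that a sequence of policies *learns* a rule $p$ if
$$\sup_{P\in\mathcal M_T}\frac1T\sum_t\mathbb E\,|\pi_t-p(\eta_{X_t})|\to0.$$

**Theorem 4.1.1.** If the policies learn a rule $p$, then for every $g\in\mathcal G$,
$$\mathbb E_g[\hat\theta_T-\theta]=\frac KT\big(\langle b_p,g\rangle+o(1)\big),$$
$$\overline{\mathrm{Reg}}_T(\Pi,g)\ge\langle r_p,g\rangle+\frac{K^2}{T}\big(\langle b_p,g\rangle^2-o(1)\big)-o(1).$$
In particular, if they learn $p^*$ and $K/\sqrt T\to\infty$, their worst-case regret diverges.

By (4.1), the bias has the sign of the treatment effect in each stratum. The same is true for Kato's second-moment allocation, which here is $\sqrt{\mu_1}/(\sqrt{\mu_1}+\sqrt{\mu_0})$. Its coefficient is $b_p=\tau/(2\sqrt{\mu_1\mu_0})$.

**Corollary 4.1.1.** Suppose that $\liminf K^2/T>1/8$ and that the policies learn $p^*$. Let $\eta^\circ$ be an interior point of $\Theta$ with $\tau(\eta^\circ)\ne0$. For every $g\in\mathcal G$ supported sufficiently near $\eta^\circ$,
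$$\liminf_T\big\{\overline{\mathrm{Reg}}_T(\Pi,g)-\overline{\mathrm{Reg}}_T(\text{fair coin},g)\big\}>0.$$
No constant smaller than $1/8$ has this property for all $\Theta$.

## 4.2 Minimax Lower Bound

Define
$$h(x,y)=\min_{\varepsilon\le p\le1-\varepsilon}\Big(\frac xp+\frac y{1-p}\Big),$$
$$G(\lambda,g)=\Big\langle h\big(\sigma_1^2-2\lambda\ell_1,\ \sigma_0^2+2\lambda\ell_0\big)-(\sigma_1+\sigma_0)^2,\ g\Big\rangle.$$
Set $\Phi(0)=0$, and for $0<c\le\infty$ set
$$\Phi(c)=\sup_{\lambda\in\mathbb R,\ g\in\mathcal G}\Big\{G(\lambda,g)-\frac{\lambda^2}{c^2}\Big\}.\tag{4.3}$$

**Theorem 4.2.1.** In the model of Section 2.2, if $K/\sqrt T\to c\in[0,\infty]$, then
$$\liminf_TR_T^*\ge\Phi(c).$$
The function $\Phi$ is nondecreasing and is positive for every $c>0$. It satisfies
$$\Phi(c)\le\min\Big\{c^2\max_\Theta (b^*)^2,\ \max_\Theta(\sigma_1-\sigma_0)^2\Big\},\qquad \lim_{c\downarrow0}\frac{\Phi(c)}{c^2}=\max_\Theta (b^*)^2.$$

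**Corollary 4.2.1.** The lower bound of Theorem 4.2.1 also holds for every estimator, possibly randomized, with the following two properties.

- Its conditional law given the observations does not depend on their order.
- Whenever covariates and treatments are fixed in advance with all $N_{jd}>0$, it is unbiased for $\theta_M$ at every parameter in $\Theta^K$.

Exact matching with randomly chosen matches is one example.

## 4.3 Proofs

### 4.3.1 Proof of Lemma 4.1.1

*Proof.* **Step 1: the stratum probabilities.** Write the Dirichlet vector as normalized independent Gamma variables of shape $\alpha=\sqrt n\ge T^{\gamma/2}$. Chernoff's bound shows that $w$ violates Definition 2.2.1 with probability $O(T^{-10})$. The regret is always $O(T)$, so the last assertion follows. It also follows that $\mathcal E^c$ has probability $O(T^{-10})$ under the prior.

Given the data and all $\eta_j$, the vector $w$ is Dirichlet with parameters $\alpha+M_j$. Put $\tilde w_j=(\alpha+M_j)/(K\alpha+T)$. The conditional mean and variance of $\theta$ are
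$$\tilde\theta=\sum_j\tilde w_j\tau_j,\qquad \frac{\sum_j\tilde w_j(\tau_j-\tilde\theta)^2}{K\alpha+T+1}.$$
We have $K\alpha=o(T)$. Outside a negligible event, both $Kw_j$ and $K\tilde w_j$ tend to one uniformly in $j$. Therefore
$$T\,\mathbb E_g(\hat\theta_T-\theta)^2=T\,\mathbb E_g(\hat\theta_T-\tilde\theta)^2+\mathbb E_g\mathrm{Var}_w(\tau)+o(1).$$

With $\bar\tau=K^{-1}\sum_j\tau_j$,
$$\tilde\theta-\theta_M=\frac{K\alpha}{K\alpha+T}(\bar\tau-\theta_M),\qquad \mathbb E_g(\bar\tau-\theta_M)^2\le\frac1{K\alpha}+\frac1T.$$
Hence $T\,\mathbb E_g(\tilde\theta-\theta_M)^2\le2K\alpha/T\to0$. By (2.2) and the triangle inequality in $L^2$,
$$\overline{\mathrm{Reg}}_T(\Pi,g)=(1+o(1))\,T\,\mathbb E_gZ^2-\langle(\sigma_1+\sigma_0)^2,g\rangle+o(1).\tag{4.4}$$

**Step 2: two integrations by parts.** Let $a$ and $a'$ range over the pairs $(j,d)$. The assignment probabilities are functions of the data and the seed alone. Thus the data and seed have density
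$$L(\eta)=\prod_t\frac{\exp(\eta_{X_tD_t}Y_t)}{1+\exp(\eta_{X_tD_t})}$$
with respect to a finite measure that does not depend on $\eta$. Differentiation gives
$$\partial_aL=S_aL,\qquad \partial_a\partial_{a'}L=\big(S_aS_{a'}-I[a=a']\,N_a\sigma_a^2\big)L.$$

The weights $v_a$ are bounded functions of the data. Hold the data fixed and integrate by parts against $\prod_jg(\eta_j)$. There are no boundary terms, and Proposition A.3 gives the required integrability. Writing $\ell_a=\ell_d(\eta_j)$, we obtain
$$\mathbb E_g\sum_av_aS_a=-\mathbb E_g\sum_av_a\ell_a,$$
$$\mathbb E_g\Big(\sum_av_aS_a\Big)^2=\mathbb E_g\sum_av_a^2N_a\sigma_a^2+\mathbb E_g\Big(\sum_av_a\ell_a\Big)^2+\mathbb E_g\sum_{a,a'}v_av_{a'}\,\partial_a\ell_{a'}.\tag{4.5}$$
Here $\sum_av_a\ell_a=-KA$. Since $\mathbb E_g(\theta_M-\theta)=0$, the first identity proves the bias formula.

The derivative $\partial_a\ell_{a'}$ vanishes unless both indices belong to the same stratum. The last term of (4.5) is therefore $O(K)=o(T)$. Divide (4.5) by $T$, and apply (2.3) and (4.4) to obtain (4.2). □

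### 4.3.2 Proof of Theorem 4.1.1

*Proof.* The martingale $\sum_{t:X_t=j}(D_t-\pi_t)$ has $L^2$ norm $O(\sqrt n)$. Learning $p$ therefore implies
$$K^{-1}\sum_j\mathbb E_g|\hat p_j-p(\eta_j)|\to0.$$
By boundedness, the same holds with squared differences. The first term of (4.2) thus tends to $\langle r_p,g\rangle$.

Since $\ell_d\in L^2(g)$, the Cauchy–Schwarz inequality gives
$$\mathbb E_gA\to\Big\langle-\frac{\ell_1}{p}+\frac{\ell_0}{1-p},\,g\Big\rangle=\langle b_p,g\rangle.\tag{4.6}$$
The equality is integration by parts. Now use $\mathbb E_gA^2\ge(\mathbb E_gA)^2$. For the last assertion, (4.1) lets us choose $g$ with $\langle b^*,g\rangle\ne0$. □

### 4.3.3 Proof of Theorem 4.2.1

*Proof.* For $c=0$, the bound follows because both main terms of (4.2) are nonnegative.

Let $c>0$, and write $c_T^2=(1+o(1))K^2/T$ for the coefficient in (4.2). For every $\lambda$, we have $c_T^2A^2\ge2\lambda A-\lambda^2/c_T^2$. Hence $\overline{\mathrm{Reg}}_T(\Pi,g)$ is at least
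$$\frac1K\sum_j\mathbb E_g\left[\frac{\sigma_{j1}^2-2\lambda\ell_1(\eta_j)}{\hat p_j}+\frac{\sigma_{j0}^2+2\lambda\ell_0(\eta_j)}{1-\hat p_j}-(\sigma_{j1}+\sigma_{j0})^2\right]-\frac{\lambda^2}{c^2}-o(1).$$
Each $\hat p_j$ lies within $1/\log T$ of $[\varepsilon,1-\varepsilon]$. Projecting it onto that interval changes the display by $o(1)$, since $\ell_d$ is integrable. Pointwise minimization then gives $G(\lambda,g)-\lambda^2/c^2-o(1)$, uniformly over policies. Taking the supremum over $\lambda$ and $g$ proves the lower bound.

Monotonicity follows from (4.3) and $G(0,g)=0$. Next, we have
$$G(\lambda,g)=\inf_{\text{rules }p}\langle r_p+2\lambda b_p,\ g\rangle.\tag{4.7}$$
The equality in (4.6) gives "$\le$". For "$\ge$", take a measurable pointwise minimizer in the definition of $h$, extend it by $1/2$, and mollify it. The resulting rules converge almost everywhere, so dominated convergence applies.

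Inserting $p^*$ and $1/2$ into (4.7) gives the two upper bounds on $\Phi$.

The function $h$ is Lipschitz. At $(\sigma_1^2,\sigma_0^2)$ it is differentiable, with gradient $(1/p^*,1/(1-p^*))$. Dominated convergence gives
$$G(\lambda,g)=2\lambda\langle b^*,g\rangle+o(\lambda)\qquad(\lambda\to0).$$
Taking $\lambda=c^2\langle b^*,g\rangle$ yields $\liminf_{c\downarrow0}\Phi(c)/c^2\ge\langle b^*,g\rangle^2$. Let $g$ concentrate near a maximizer of $|b^*|$. This proves the stated limit, which is positive by (4.1). Monotonicity then gives $\Phi(c)>0$ for all $c>0$. □

### 4.3.4 Proofs of Corollaries 4.1.1 and 4.2.1

*Proof of Corollary 4.1.1.* By Lemma 2.2.1, the average regret of the fair coin tends to $\langle(\sigma_1-\sigma_0)^2,g\rangle$. We have $1/\sigma_d=2\cosh(\eta_d/2)$. For $\eta_1\neq\eta_0$, Cauchy's mean value theorem gives some $x$ with
$$\frac{|\sigma_1-\sigma_0|}{|b^*|}=\frac{|2\cosh(\eta_1/2)-2\cosh(\eta_0/2)|}{|\sinh\eta_1-\sinh\eta_0|}=\frac{|\sinh(x/2)|}{1+2\sinh^2(x/2)}\le\frac1{\sqrt8}.$$
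The claim follows from Theorem 4.1.1 and continuity.

The ratio tends to $1/\sqrt8$ as both coordinates approach a point with $\sinh^2(x/2)=1/2$. By Lemma 5.1.1 below, the two-stage policy with the single rule $p^*$ has limiting average regret $c^2\langle b^*,g\rangle^2$. This policy learns $p^*$. For $c^2<1/8$, it beats the fair coin for suitable $\Theta$ and $\eta^\circ$ and all $g$ supported near $\eta^\circ$. □

*Proof of Corollary 4.2.1.* The conditional mean of the estimator given the observations depends only on the $N_{jd}$ and the success counts. Since $\Theta^K$ has nonempty interior, the product binomial family is complete. This conditional mean therefore equals (2.1) whenever all $N_{jd}>0$. Jensen's inequality on $\mathcal E$ shows that the mean squared error is at least that of $\hat\theta_T$, minus $O(T^{-10})$. □

# Chapter 5: An Algorithm that Attains the Lower Bound

## 5.1 Choosing a Rule from the Distribution of the Strata

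A *mixture* is a probability distribution on finitely many rules. Fix a finite list of mixtures, indexed by $i$. Let $r_i$ and $b_i$ be the averages of $r_p$ and $b_p$ under mixture $i$. For a probability measure $\omega$, put
$$J_i(\omega)=\langle r_i,\omega\rangle+c^2\langle b_i,\omega\rangle^2.$$
We also regard these functions as functions of $(\mu_1,\mu_0)\in[0,1]^2$. On that square, rules are smooth, and $r_i$ and $b_i$ are continuous.

**Algorithm 1**

1. Assign the first $T_0=\lceil T/\log T\rceil$ subjects by a fair coin.
2. Compute the pilot success frequencies $\hat\mu_j=(\hat\mu_{j1},\hat\mu_{j0})$, using $1/2$ for an empty cell. Let $\hat\omega$ be their empirical distribution.
3. Choose $\hat\imath$ to minimize $J_i(\hat\omega)$.
4. Independently for each stratum $j$, draw a rule $p_j$ from mixture $\hat\imath$. Treat the remaining subjects of that stratum with probability $p_j(\hat\mu_j)$.

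**Lemma 5.1.1.** Let $K/\sqrt T\to c<\infty$, and let $\omega_P$ be the empirical distribution of $\eta_1,\dots,\eta_K$. Uniformly over $P\in\mathcal M_T$, Algorithm 1 has regret $\min_iJ_i(\omega_P)+o(1)$.

**Theorem 5.1.1.** In the model of Section 2.2, if $K/\sqrt T\to c<\infty$, then
$$\lim_TR_T^*=\Phi(c).$$
For every $\delta>0$, Algorithm 1 with a suitable list has worst-case regret at most $\Phi(c)+\delta+o(1)$. Consequently, for $K\le T^{1-\gamma}$, we have $R_T^*\to0$ if and only if $K=o(\sqrt T)$.

**Remark 1.** Suppose that every stratum has $\mu_1=0.5$ and $\mu_0=0.1$, so that $b^*=2/3$. The limit of $T$ times the mean squared error is $0.68$ for the fair coin. For the two-stage Neyman policy it is $0.64+4c^2/9$. The whole gain from adaptation is lost at $c=0.3$.

## 5.2 Proofs

### 5.2.1 Proof of Lemma 5.1.1

*Proof.* Put $a=T_0/T$. All estimates below are uniform over $\mathcal M_T$. Split $S_{jd}=S^0_{jd}+S^1_{jd}$ into its pilot and second-stage parts, and split $Z=Z^0+Z^1$ accordingly. We may draw a rule $p_{ij}$ for every $i$ and $j$ in advance, and set $p_j=p_{\hat\imath j}$.

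**Step 1: the pilot term.** Define the functions
$$Q_{ij1}=\frac1{a/2+(1-a)p_{ij}},\qquad Q_{ij0}=-\frac1{a/2+(1-a)(1-p_{ij})}.$$
Their first two derivatives in $\mu$ are uniformly bounded. Binomial moment bounds, applied conditionally on the pilot and the rules for the second stage, give
$$\|v_{jd}-Q_{\hat\imath jd}(\hat\mu_j)\|_4=O(n^{-1/2}),\quad \|S^0_{jd}\|_4=O(\sqrt{an}),\quad \|\hat\mu_j-\mu_j\|_8=O((an)^{-1/2}).$$
Replacing $v_{jd}$ with $Q_{\hat\imath jd}(\hat\mu_j)$ thus changes $TZ^0$ by $O(K\sqrt a)=o(\sqrt T)$ in $L^2$.

Fix $i$, and expand $\sum_{j,d}Q_{ijd}(\hat\mu_j)S^0_{jd}$ about the points $\mu_j$. The constant term has $L^2$ norm $O(\sqrt{aT})$. The second-order remainder has $L^2$ norm $O(K/\sqrt{an})$. Both are $o(\sqrt T)$. The linear term is
$$\sum_j\sum_{d,d'}\frac{\partial Q_{ijd}}{\partial\mu_{d'}}(\mu_j)\,(\hat\mu_{jd'}-\mu_{jd'})\,S^0_{jd}.$$

Except with probability $O(T^{-10})$, every pilot cell count lies between $an/4$ and $an$. Given such counts, the summands are independent across $j$ and have bounded variances. Because $\sigma_d^2\,\partial/\partial\mu_d=\partial/\partial\eta_d$, the $j$th summand has mean $b_i(\eta_j)+O(a)$. The linear term is therefore $K\langle b_i,\omega_P\rangle+O(Ka+\sqrt K)$ in $L^2$.

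The list is finite, so we may substitute the random index $\hat\imath$:
$$\sqrt T\,Z^0=c\,\langle b_{\hat\imath},\omega_P\rangle+o(1)\quad\text{in }L^2.\tag{5.1}$$

**Step 2: the other terms.** The pilot contributes $O(\sqrt a)$ in $L^2$ to $\sqrt T(\theta_M-\theta)$. The remaining contribution is centered and independent of $\hat\imath$. By (5.1),
$$T\,\mathbb E(Z^0+\theta_M-\theta)^2=c^2\,\mathbb E\langle b_{\hat\imath},\omega_P\rangle^2+\mathrm{Var}_w(\tau)+o(1).$$

Now condition on the pilot, the rules, and all covariates and treatments. Then $Z^1$ is centered, because no assignment uses a second-stage outcome. The conditional variance of $\sqrt TZ^1$ differs from the left side of (2.3) by $O(a)$. Since $\mathbb E|\hat p_j-p_j(\eta_j)|\to0$,
$$T\,\mathbb E(Z^1)^2=\mathbb E\langle r_{\hat\imath}+(\sigma_1+\sigma_0)^2,\ \omega_P\rangle+o(1).$$

Adding the two displays shows that the regret is $\mathbb EJ_{\hat\imath}(\omega_P)+o(1)$. Finally, $\mathbb E\max_i|J_i(\hat\omega)-J_i(\omega_P)|\to0$ by uniform continuity. □

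### 5.2.2 Proof of Theorem 5.1.1

*Proof.* For $c=0$, use the single rule $p^*$.

Let $c>0$, and fix any probability measure $\omega$ on $\Theta$. Let $m$ be the infimum of $J(\omega)$ over all mixtures. We claim that $m\le\Phi(c)$.

The convex hull of the points $(\langle r_p,\omega\rangle,\langle b_p,\omega\rangle)$ is disjoint from the open convex set $\{(x,y):x+c^2y^2<m\}$. Separate the two sets by a line. A nonzero linear functional that is bounded above on the second set has a positive coefficient of $x$. We may therefore write it as $x+2\lambda y$, and its supremum on that set is $m+\lambda^2/c^2$. Hence
$$\langle r_p+2\lambda b_p,\ \omega\rangle\ge m+\lambda^2/c^2\quad\text{for every rule }p.\tag{5.2}$$

We next smooth $\omega$. Take independent $\eta\sim\omega$ and $z\sim g_0$, for any fixed $g_0\in\mathcal G$. For $0<u<1$, the point
$$H_z(\eta)=(1-u)\eta+uz$$
has a density $g_u\in\mathcal G$, because $\Theta$ is convex. If $p$ is a rule, so is $p\circ H_z$, and on $\Theta$
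$$b_{p\circ H_z}=(1-u)\,b_p\circ H_z,\qquad r_{p\circ H_z}=r_p\circ H_z+O(u).$$
The error is uniform over rules, since $r(q,\eta)$ is Lipschitz in $\eta$, uniformly in $q\in[\varepsilon,1-\varepsilon]$.

Apply (5.2) to $p\circ H_z$, average over $z$, and take the infimum over $p$. By (4.7),
$$G\big((1-u)\lambda,\ g_u\big)\ge m+\lambda^2/c^2-O(u).$$
Thus $\Phi(c)\ge m-O(u)$. Letting $u\downarrow0$ proves the claim.

For each mixture, the set $\{\omega:J(\omega)<\Phi(c)+\delta\}$ is weakly open. By the claim, these sets cover the compact space of probability measures on $\Theta$. A finite subcover gives a list with $\min_iJ_i(\omega)<\Phi(c)+\delta$ for every $\omega$.

Lemma 5.1.1 now gives the upper bound, and Theorem 4.2.1 gives the lower bound. For the final equivalence, apply the results along subsequences on which $K/\sqrt T$ converges in $[0,\infty]$. □

# Chapter 6: Conclusion

Kato (2020) avoided the estimated propensity score in order to keep a martingale. Our results show that the difficulty is statistical as well as technical. Under that thesis's algorithm, the estimator can have a first-order bias. In the stratified binary model, no policy achieves uniform efficiency once the number of strata reaches the order $\sqrt T$. At that order, the least possible loss is $\Phi(c)$.

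The results have three limits. When $K/\sqrt T\to\infty$, we bound the minimax regret between positive constants but do not determine its limit. The lower bound assumes no smoothness across strata, and we do not claim it for smoothness classes. It also concerns only (2.1) and the estimators of Corollary 4.2.1, since estimators that use the true probabilities can avoid the loss.

# Appendix

## A Mathematical Tools

**Proposition A.1.** Let $(a_t)$ and $(b_t)$ be bounded martingale differences for a filtration $(\mathcal H_t)$. Let the coefficients $c_{st}$ be $\mathcal H_0$-measurable. Then
$$\mathbb E\Big[\Big(\sum_{s,t}c_{st}a_sb_t-\sum_tc_{tt}\,\mathbb E[a_tb_t\mid\mathcal H_{t-1}]\Big)^2\,\Big|\,\mathcal H_0\Big]\le C\sum_{s,t}c_{st}^2,$$
where $C$ depends only on the bounds for the two sequences.

*Proof.* Group the terms by their larger index $t$. The groups are martingale differences. Group $t$ consists of the centered diagonal term, $b_t\sum_{s<t}c_{st}a_s$, and $a_t\sum_{s<t}c_{ts}b_s$. By boundedness and orthogonality, its second moment given $\mathcal H_0$ is at most $C\{c_{tt}^2+\sum_{s<t}(c_{st}^2+c_{ts}^2)\}$. □

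**Proposition A.2.** [Martingale Central Limit Theorem, Hall and Heyde (1980), Corollary 3.1] Let $(a_t)$ be uniformly bounded martingale differences. If $T^{-1}\sum_{t\le T}\mathbb E[a_t^2\mid\mathcal H_{t-1}]$ converges in probability to a constant $V$, then $T^{-1/2}\sum_{t\le T}a_t\xrightarrow{d}\mathcal N(0,V)$.

**Proposition A.3.** For $g\in\mathcal G$, the functions $g\,\ell_d\ell_{d'}$ and $g\,\partial_d\ell_{d'}$ are bounded on $\{g>0\}$. The first and second derivatives of $g$ vanish almost everywhere on $\{g=0\}$.

*Proof.* Taylor's formula and $g\ge0$ give the standard inequality $|\nabla g|^2\le2\|\nabla^2g\|_\infty\,g$. Also, $g\,\partial_d\ell_{d'}=\partial_d\partial_{d'}g-g\,\ell_d\ell_{d'}$. Finally, the gradient of a $C^1$ function vanishes almost everywhere on its zero set. Apply this fact to $g$ and to its first derivatives. □

# References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

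Bowden, J. and Trippa, L. (2017). Unbiased estimation for response adaptive clinical trials. *Statistical Methods in Medical Research*, 26:2376–2388.

Coad, D. S. and Woodroofe, M. B. (1998). Approximate bias calculations for sequentially designed experiments. *Sequential Analysis*, 17:1–31.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66:315–331.

Hahn, J., Hirano, K., and Karlan, D. (2011). Adaptive experimental design using the propensity score. *Journal of Business and Economic Statistics*, 29:96–108.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hirano, K., Imbens, G. W., and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica*, 71:1161–1189.

Kato, M. (2020). *Adaptive Experimental Design for Efficient Treatment Effect Estimation: Randomized Allocation via Contextual Bandit Algorithm*. Master's thesis, University of Tokyo.

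Kato, M., Yasui, S., and McAlinn, K. (2020). The adaptive doubly robust estimator for policy evaluation in adaptive experiments and a paradox concerning logging policy. arXiv:2010.03792.

Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica*, 49:1417–1426.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

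Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: Linear models. *Annals of Statistics*, 17:1087–1102.
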